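# Public Coin Proofs for Distribution Properties when the Source Can React to the Coins

Claude

*Autonomous unpublished manuscript*

## Abstract

In a public-coin proof for a property of a distribution $D$ over $[N]$, the verifier draws its samples after the conversation has ended. Herman [RANDOM 2024] gave such proofs for label-invariant properties with $\widetilde O(N^{2/3})$ samples and communication. We ask how far their soundness can be strengthened against a source that reads the transcript and then changes $D$ slightly. Call a protocol *$h$-robust* if it stays sound when a computationally unbounded source moves by Hellinger distance $h$.

Our main result is a lower bound. For every $\delta>0$ there is a constant $\varepsilon>0$ such that any $h$-robust public-coin protocol that verifies distance from uniform, or Shannon entropy, to accuracy $\varepsilon$ with at most $N^{1-\delta}$ samples needs $\Omega(h^2N/\log N)$ bits from the prover. This holds for any number of rounds and coins.

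The bound is tight up to polylogarithmic factors once $h\ge N^{\delta-1/2}$. At constant accuracy, and for $h$ between $N^{-1/2}$ and a small constant, every label-invariant property has an $h$-robust protocol with $\widetilde O(h^2N)$ communication and $O(\sqrt N/h)$ samples. In particular, at the cost of Herman's protocol and for a small enough constant accuracy, the best possible robustness is $\widetilde\Theta(N^{-1/6})$.

## 1 Introduction

Estimating the entropy of a distribution over $[N]$, or its distance from uniform, takes $\Theta(N/\log N)$ samples [VV11]. Checking an untrusted party's claim about these quantities can be much cheaper [CG18, HR22, HR23]. Herman [Her24] showed that the saving survives when the verifier sends nothing but random coins. Two messages, with $\widetilde O(N^{2/3})$ samples and communication, suffice for label-invariant properties.

Public coins are attractive because the transcript does not depend on anyone's samples. It can be produced once, using a randomness beacon or the Fiat–Shamir paradigm [FS86], and checked later by anybody with access to the source. In such uses the coins are known before the samples are collected, so a party with a little influence over the source can act on them.

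Herman's model does not include such a party, and his protocol is sensitive to one. When all probabilities are $\Theta(1/N)$, its tests concern only the $\widetilde O(N^{2/3})$ elements named by the coins. Rewriting their probabilities moves the distribution by just $\widetilde O(N^{-1/6})$ in Hellinger distance. One might hope to do better with more rounds, or with checks that involve the whole domain. This leads to the following question:

> How much communication does a public-coin proof need in order to stay sound when the source can react to the transcript?

### 1.1 This Work: The Communication Cost of Robust Soundness

We use the public-coin model of [CG18, Her24] and change only the soundness condition.

**Definition 1.1** (Robustness, informal)**.** *A public-coin proof system is $h$-robust if the verifier accepts with probability at most $1/3$ in the following experiment. A no-instance $D$ is fixed, and the verifier interacts with an arbitrary prover. An unbounded source then reads the transcript and picks a distribution $D'$ within Hellinger distance $h$ of $D$. The verifier's samples are drawn from $D'$.*

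**Theorem 1.2** (Main result: lower bound)**.** *For every $\delta\in(0,1)$ and each of the two problems below, there are constants $\varepsilon,\beta>0$ such that the following holds for all large $N$ divisible by $4$ and all $h\in(0,1]$. If an $h$-robust public-coin proof system for the problem uses at most $N^{1-\delta}$ samples and $c\ge1$ prover bits, then*
$$c\ \ge\ \beta\cdot\frac{h^2N}{\log N}.$$

- *Distance from uniform: accept if $\Delta_{SD}(D,U)\le 1/10$, and reject if $\Delta_{SD}(D,U)\ge 1/10+\varepsilon$. Here $\varepsilon=\Omega(\delta^8)$.*
- *Entropy: for $H_0=\log N-1/20$, accept if $|H(D)-H_0|\le\varepsilon$, and reject if $|H(D)-H_0|\ge2\varepsilon$.*

Rounds and coins are unrestricted. The only cheating prover in the proof is the honest prover, run on an unrelated distribution. The proof also keeps $D'$ a no-instance, so the accepted claim is false both before and after the change.

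**Theorem 1.3** (Matching protocol)**.** *Let $\mathcal P$ be a label-invariant property, let $0\le\varepsilon_c<\varepsilon_f\le1$, and put $\rho=\varepsilon_f-\varepsilon_c$. For every integer $B$ with $2\le B\le N$, there is a public-coin proof system for being $\varepsilon_c$-close to $\mathcal P$ versus $\varepsilon_f$-far from it, with these guarantees:*

- *Robustness: it is $h$-robust for some $h=\Omega(\rho^{3/2}\sqrt{B/N})$.*
- *Verification: the communication is $\widetilde O(B)\cdot\mathsf{poly}(1/\rho)$, and the verifier draws $(N/\sqrt B)\cdot\mathsf{poly}(1/\rho)$ samples.*
- *Proving: the honest prover draws $\widetilde O(N)\cdot\mathsf{poly}(1/\rho)$ samples.*
- *Interaction: there are $O(\log N/\log B)$ messages, and three if $B\ge\sqrt N$.*

Taking $B$ to be a large constant multiple of $h^2N$ gives a tight bound.

**Corollary 1.4.** *For every $\delta\in(0,1/2)$ there is $h_0>0$ such that the following holds for the uniformity problem of Theorem 1.2 and all $N^{\delta-1/2}\le h\le h_0$. The least communication of an $h$-robust public-coin proof system with at most $N^{1-\delta}$ samples is $\widetilde\Theta(h^2N)$.*

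**Comparison with Herman [Her24].** Distance from uniform is a special case of both main theorems of [Her24]. By Theorem 1.2, the sensitivity described above belongs to every protocol of the same cost. At a small constant accuracy, none withstands a change larger than $\widetilde O(N^{-1/6})$, even if it may draw $N^{0.99}$ samples. Theorem 1.3 with $B=N^{2/3}$ reaches this limit, using one more message than Herman's protocol.

**Comparison with Chiesa and Gur [CG18].** Their general public-coin lower bound gives $s\cdot c=\widetilde\Omega(N)$ for our problems, where $s$ is the number of samples. It needs no robustness, but it weakens as $s$ grows. Our bound is stronger whenever $h^2\gg1/s$, and its dependence on $N$ is the same for every polynomially sublinear $s$. They also gave a protocol in which the prover sends all of $D$. Theorem 1.2 shows that, up to logarithmic factors, this much communication is needed to withstand a constant change.

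**Scope of the results.** The accuracy $\varepsilon$ in Theorem 1.2 depends on $\delta$. We do not claim that the source can find $D'$ efficiently, and we do not bound running times. Completeness is required only for an unchanged source. If the change is instead bounded by $\eta$ in total variation, our theorems give $\Omega(\eta^2N/\log N)$ and $\widetilde O(\eta N)$, and we do not close that gap.

### 1.2 Further Related Works

The protocols of [HR22, HR23] and the argument systems of [HR25] cost $\widetilde O(\sqrt N)$. Their verifiers send messages that depend on samples, so they lie outside the present model. Jeronimo et al. [JMSW24] prove public-coin lower bounds for support size. Du et al. [DDTZ26] give a differentially private version of Herman's protocol. Both of these works consider a fixed source. Ngo and Kim [NK26] use Fiat–Shamir to obtain publicly verifiable certificates for statistical algorithms. We know of no earlier bound that relates the communication of a distribution verifier to a transcript-dependent change in the source.

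Inputs that depend on an algorithm's randomness have been studied for sketches [HW13], and concentration of measure is a known source of poisoning attacks [MDM19]. Our lower bound also uses Hoeffding's decomposition [Hoe48], an expansion in the style of the iterated jackknife [Hou97], and isolation by random weights [MVV87]. The cell-counting method goes back to Vitushkin and Warren [YC04, War68]. The protocol adapts the recursive splitting of counts used for Hamming weight in [RVW13], and ends with the tester of [ADK15].

## 2 Technical Overview

We encode a vector $z\in[0,1]^n$ as a distribution $P_z$ on $2n$ elements. Protocols for either problem in Theorem 1.2 can be used to certify that the entries of $z$ are spread evenly over $[0,1]$. In particular, they certify that few entries lie on a grid $\Gamma$ of constant size.

**A single test cannot avoid the grid.** The grid cuts $[0,1]^n$ into cells. Suppose that a test with $n^{1-\delta}$ samples accepts points in a $4^{-n}$ fraction of the cells, but rejects every point with half its coordinates in $\Gamma$. Its acceptance probability then has a great many local maxima. We show that, near each point, this probability is extremely close to one of only $8^n$ polynomials of degree $O(1/\delta)$. Bézout's theorem rules out so many maxima.

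**Robustness makes errors exponentially rare.** Each transcript defines a test. A typical honest transcript accepts a $2^{-O(c)}$ fraction of the yes-instances. By robustness, a random no-instance is often at distance more than $h$ from everything this test accepts. If the no-instances are drawn from a measure with Gaussian concentration, the test accepts only an $e^{-\Omega(h^2n)}$ fraction of them.

**Combining transcripts.** We take $R\approx(\log n)/h^2$ transcripts and apply their tests to random re-encodings of one vector $x$. Each coordinate of a re-encoding is either a random coordinate of $x$ or a fresh uniform number. The random copying ensures that only the histogram of $x$ matters, so one short list of transcripts handles all no-instances. The fresh numbers provide Gaussian concentration, even when the entries of $x$ are discrete.

The combined test accepts a $2^{-O(cR)}$ fraction of the yes-instances, and by a union bound it rejects *every* point with half its coordinates in $\Gamma$. All $R$ tests can share the same samples. This forces $cR=\Omega(n)$.

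**The protocol.** Split the domain into blocks of size about $B$. The prover states the histogram of $D$ and refines it along a few random paths to single blocks, which the verifier then tests. After mixing with a little of the uniform distribution, every block has mass $\Omega(B/N)$. Repairing a false claim about a block therefore costs the source $\Omega(\sqrt{B/N})$ in Hellinger distance.

## 3 Preliminaries

Logarithms are in base $2$. We write $U$ for the uniform distribution on the finite domain at hand, and $\mathsf{Unif}$ for the uniform measure on $[0,1]$. For distributions $P,Q$, set
$$\Delta_{SD}(P,Q)=\tfrac12\|P-Q\|_1,\qquad d_H(P,Q)=\|\sqrt P-\sqrt Q\|_2,\qquad \chi^2(P\|Q)=\sum_i\frac{(P(i)-Q(i))^2}{Q(i)}.$$
Then $d_H^2/2\le\Delta_{SD}\le d_H$. Mixing both arguments with the same distribution does not increase $d_H$. A property is *label-invariant* if it is closed under permutations of the domain. Distance from a property is measured by $\Delta_{SD}$.

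**Definition 3.1** (Public-coin protocol)**.** *In each of finitely many rounds, the verifier sends fresh random coins and the prover replies. The replies have prescribed lengths that sum to $c\ge1$. The verifier then applies a randomized test, determined by the transcript $t$, to $s$ independent samples. We write $A_t(D)$ for the probability that this test accepts samples from $D$.*

**Definition 3.2** (Robust proof system)**.** *A public-coin protocol is an $h$-robust proof system for a promise problem if:*

- ***Completeness:*** *for every yes-instance $D$, the honest prover achieves $\mathbb E_t[A_t(D)]\ge2/3$.*
- ***Soundness:*** *for every no-instance $D$ and every prover, $\mathbb E_t\big[\max_{D':\,d_H(D,D')\le h}A_t(D')\big]\le1/3$.*

We use four known results.

**Theorem 3.3** ([ADK15])**.** *There is a constant $C_0\ge1$ such that, given an explicit distribution $Q$ on $m$ elements, $O(\sqrt m\,\sigma^{-2}\log(1/\gamma))$ samples from $P$ distinguish $\chi^2(P\|Q)\le\sigma^2/C_0$ from $\Delta_{SD}(P,Q)\ge\sigma$ with error at most $\gamma$.*

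**Theorem 3.4** (Collision estimator; see [Gol17])**.** *For any distribution $P$ on $m$ elements, $O(\sqrt m/\gamma^2)$ samples estimate $\|P\|_2^2$ within a factor $1\pm\gamma$ with probability at least $0.99$.*

**Theorem 3.5** (Gaussian concentration; see [BLM13])**.** *Let $g$ be a standard Gaussian vector, and let $F$ be $L$-Lipschitz in the Euclidean norm. For $u>0$, each of the events $F(g)\ge\mathbb EF+u$ and $F(g)\le\mathbb EF-u$ has probability at most $e^{-u^2/(2L^2)}$.*

**Theorem 3.6** (DKW inequality [Mas90])**.** *The empirical distribution function of $n$ i.i.d. real random variables is uniformly within $u$ of the true one, except with probability at most $2e^{-2nu^2}$.*

## 4 Lower Bound for Robust Public Coin Protocols

For $v\in[-2,2]^n$, define a distribution on $[n]\times\{\pm1\}$ by
$$P_v(i,b)=\frac{1+bv_i/2}{2n}.$$
We use the normalized norm $\|v\|=(\frac1n\sum_iv_i^2)^{1/2}$, and $\mathrm{dist}$ refers to this norm. For $v,w\in[-1,1]^n$ all probabilities are at least $1/(4n)$, and direct calculation gives
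$$\Delta_{SD}(P_v,P_w)=\frac1{4n}\sum_i|v_i-w_i|,\qquad d_H(P_v,P_w)\le\|v-w\|.\tag{1}$$
We abbreviate $A_t(P_z)$ to $A_t(z)$.

For an integer $q$, let $\Gamma=\{0,1/q,\dots,1\}$. This grid divides $[0,1]^n$ into $q^n$ closed cubes, called *cells*. A point of $[0,1]^n$ is *aligned* if at least $n/2$ of its coordinates lie in $\Gamma$. The next lemma is proved in Appendix A.

**Lemma 4.1** (Rounding)**.** *Let $\delta\in(0,1)$, let $q=q(\delta)=10^4\lceil24/\delta\rceil^2$, and let $n$ be large. Let $A(x)$ be the acceptance probability of a test that draws at most $n^{1-\delta}$ samples from $P_x$. If $\{x:A(x)\ge0.9\}$ meets at least $(q/4)^n$ cells, then $A(y)\ge0.7$ for some aligned $y$.*

For a probability measure $\nu$ on $[0,1]$, call $z\in[0,1]^n$ *$\nu$-typical* if the empirical distribution function of its entries is uniformly within $n^{-1/3}$ of that of $\nu$. Integration by parts then gives
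$$\Big|\frac1n\sum_if(z_i)-\int f\,d\nu\Big|\le n^{-1/3}\quad\text{for every 1-Lipschitz }f.\tag{2}$$

We first prove a bound for collections of protocols that together certify that $z$ is evenly spread.

**Theorem 4.2.** *Fix $\delta\in(0,1)$ and $K\in\mathbb N$, and let $q=q(\delta/2)$. There is $\beta>0$ such that the following holds for large $n$ and all $h\in(0,1]$. Suppose that $K$ public-coin protocols, each with at most $c$ prover bits ($c\ge 1$) and at most $n^{1-\delta}$ samples from $P_z$, satisfy:*

- ***Completeness:*** *with its honest prover, each protocol accepts every $\mathsf{Unif}$-typical $z$ with probability at least $2/3$.*
- ***Soundness:*** *for every $\nu$ with $\nu(\Gamma)\ge1/4$, one of the protocols has $\mathbb E_t[b_t(z)]\le1/3$ for every $\nu$-typical $z$ and every prover, where*
$$b_t(z)=\max\{A_t(w):w\in[0,1]^n,\ \|w-z\|\le h\}.$$

*Then $c\ge\beta h^2n/\log n$.*

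Set $C=100K(q+4)$, $\beta=1/(16C)$ and $R=\lceil C\log n/h^2\rceil$. In Sections 4.1 and 4.2 we assume that $c<\beta h^2n/\log n$ and derive a contradiction. The assumption implies
$$h^2n\ge\log n\qquad\text{and}\qquad 8cR\le n.\tag{3}$$

### 4.1 Honest Transcripts Rarely Accept Aligned Inputs

**Re-encodings.** A random *re-encoding* is a map $\xi:[0,1]^n\to[0,1]^n$ whose coordinate functions are chosen independently, as follows. With probability $1/2$, $\xi_i(x)=x_j$ for a uniform index $j\in[n]$. Otherwise $\xi_i$ is a constant drawn from $\mathsf{Unif}$. For fixed $x$, the vector $\xi(x)$ has law $\nu_x^n$, where $\nu_x$ is the average of $\mathsf{Unif}$ and the empirical measure of $x$.

Let $M=\lceil\log n\rceil$. The probability that some index $j$ is copied more than $M$ times is at most $n\binom n{M+1}(2n)^{-M-1}=o(1)$. Let $\Xi$ be the law of $\xi$ conditioned on this not happening. The conditioning increases any probability by a factor of at most $2$.

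Let $X$ be the set of all permutations of the vector $(0,\frac1n,\dots,\frac{n-1}n)$. By symmetry, for $\xi\sim\Xi$ the law of $\xi(x)$ is the same for every $x\in X$. Call this law $\mu$. For $x\in X$, the distribution function of $\nu_x$ is within $1/n$ of that of $\mathsf{Unif}$. By Theorem 3.6, $z\sim\mu$ is therefore $\mathsf{Unif}$-typical with probability $1-o(1)$.

**Thresholds.** For a transcript $t$ of one of the protocols, define
$$a_t=\max\{a:\ \mu(A_t\ge a)\ge2^{-c}/100\},$$
and define two nonempty compact subsets of $[0,1]^n$:
$$S_t=\{z:A_t(z)\ge a_t\},\qquad S_t'=\{z:A_t(z)\ge a_t-0.1\}.$$
Then $\mu(S_t)\ge2^{-c}/100\ge2^{-8c}$ and $\mu(A_t>a_t)\le2^{-c}/100$. Say that $t$ *repels* $\nu$ if
$$\Pr_{z\sim\nu^n}[\mathrm{dist}(z,S'_t)>h]\ge0.1.$$
For a protocol $\Pi$, let $\mathcal T_\Pi$ be the law of the transcript when the honest prover is run on $z'\sim\mu$.

**Claim 4.3.** *If $\nu(\Gamma)\ge1/4$, then for one of the protocols $\Pi$, a transcript $t\sim\mathcal T_\Pi$ repels $\nu$ with probability at least $0.1$.*

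*Proof.* Take the protocol that the soundness assumption provides for $\nu$. The coins are independent of $z'$, and each coin sequence is consistent with at most $2^c$ transcripts. A union bound over these transcripts gives $\Pr[A_t(z')>a_t]\le0.01$. By completeness,
$$\mathbb E[a_t]\ge2/3-0.01-o(1)\ge0.65.$$

Whatever the true input is, a prover can generate $t\sim\mathcal T_\Pi$ by drawing its own $z'$. An independent $z\sim\nu^n$ is $\nu$-typical with probability $1-o(1)$, so soundness gives $\mathbb E_t\mathbb E_z[b_t(z)]\le0.35$.

If $t$ does not repel $\nu$, then $\mathbb E_z[b_t(z)]\ge0.9(a_t-0.1)\ge a_t-0.2$. Hence
$$0.35\ \ge\ \mathbb E[a_t]-0.2-\Pr[t\text{ repels }\nu],$$
and the claim follows. □

**Claim 4.4.** *If $t$ repels $\nu_y$, then $\Pr_{\xi\sim\Xi}[\mathrm{dist}(\xi(y),S_t')\le h/2]\le e^{-h^2n/64}$.*

*Proof.* The measure $\nu_y$ gives each subinterval of $[0,1]$ mass at least half its length, so its quantile function is $2$-Lipschitz. The standard Gaussian distribution function is $(2\pi)^{-1/2}$-Lipschitz. Composing them shows that $\nu_y$ is the image of a standard Gaussian under a $1$-Lipschitz map.

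Theorem 3.5 thus applies to $F(z)=\mathrm{dist}(z,S'_t)$ under $\nu_y^n$, with $L=n^{-1/2}$. Since $\Pr[F>h]\ge0.1$, it gives $\mathbb EF\ge h-3/\sqrt n$, which is at least $3h/4$ by (3). A second application gives $\Pr[F\le h/2]\le e^{-h^2n/32}$. Passing to $\Xi$ costs a factor of $2$, which is absorbed using (3). □

### 4.2 Combining Transcripts into One Test

Let $\Lambda$ consist of $\Gamma$ and the multiples of $h/2$ in $[0,1]$. By (3), $|\Lambda|\le(q+4)/h\le n$. Let $Y$ be the set of aligned points in $\Lambda^n$. Every aligned point is within $h/2$, in each coordinate, of a point of $Y$. Also, $\nu_y(\Gamma)\ge1/4$ for all $y\in Y$.

**Claim 4.5.** *There are transcripts $t_1,\dots,t_R$ such that, for every $y\in Y$, at least $R/(20K)$ of them repel $\nu_y$.*

*Proof.* Draw each $t_j$ independently from $\mathcal T_\Pi$ for a uniformly chosen protocol $\Pi$. By Claim 4.3 and a Chernoff bound, the requirement fails for a given $y$ with probability at most $e^{-R/(80K)}$. The requirement depends only on the histogram of $y$. There are at most $(n+1)^{|\Lambda|}$ histograms, and $(n+1)^{|\Lambda|}e^{-R/(80K)}<1$ by the choice of $C$. □

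Fix these transcripts.

**Claim 4.6.** *There are re-encodings $\xi^1,\dots,\xi^R$, each copying every index at most $M$ times, such that:*

1. *The set $X'=\{x\in X:\xi^j(x)\in S_{t_j}\text{ for all }j\}$ meets at least $(q/4)^n$ cells.*
2. *For every aligned $y$, there is $j$ with $\xi^j(y)\notin S'_{t_j}$.*

*Proof.* Draw the re-encodings independently from $\Xi$. Each $x\in X$ belongs to $X'$ with probability $\prod_j\mu(S_{t_j})\ge2^{-8cR}\ge2^{-n}$. It follows that $|X'|\ge2^{-n-1}|X|$ with probability at least $2^{-n-1}$.

Say that $y\in Y$ *survives* if $\mathrm{dist}(\xi^j(y),S'_{t_j})\le h/2$ for all $j$. By Claims 4.4 and 4.5, this has probability at most
$$\exp\Big(-\frac{h^2n}{64}\cdot\frac R{20K}\Big)\le n^{-3n}.$$
Since $|Y|\le n^n$, some point survives with probability at most $n^{-2n}<2^{-n-1}$. We can therefore fix re-encodings for which $|X'|\ge2^{-n-1}|X|$ and no point survives.

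Re-encodings do not increase $\ell_\infty$ distances. Approximating an aligned point by a point of $Y$ now proves Item 2.

For Item 1, assign points to cells using the half-open intervals $[a/q,(a+1)/q)$. Each interval contains $\lfloor n/q\rfloor$ or $\lceil n/q\rceil$ entries of a point of $X$. By symmetry, $X$ is divided equally among the cells to which its points are assigned. The number of these cells is the largest multinomial coefficient with $q$ parts, which is at least $q^n/(n+1)^q$. So $X'$ meets at least $2^{-n-1}q^n/(n+1)^q\ge(q/4)^n$ cells. □

*Proof of Theorem 4.2.* We first simulate $P_{\xi(x)}$ from $P_x$, for $\xi$ among the fixed re-encodings. In one *trial*, draw $(j,b)\sim P_x$ and a uniform $\ell\in[M]$, and do one of the following with probability $1/2$ each:

- If $j$ has at least $\ell$ copies, output $(i,b)$, where $i$ is its $\ell$-th copy.
- Draw a uniform $i\in[n]$. If $\ell=1$ and $\xi_i$ is a constant $u$, output $i$ with a fresh sign of mean $u/2$.

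A trial outputs each pair $(i,b)$ with probability exactly $P_{\xi(x)}(i,b)/(2M)$, and otherwise outputs nothing.

By Chernoff bounds, $O(n^{1-\delta}\log^2n)$ samples from $P_x$ thus suffice to run the test of $t_j$ independently $O(\log n)$ times. This estimates $A_{t_j}(\xi^j(x))$ within $0.04$, except with probability $n^{-2}$. Use the same samples for all $j$. Since $R\le n$, all the estimates are accurate with probability at least $1-1/n$.

Accept if, for every $j$, the $j$-th estimate is at least $a_{t_j}-0.05$. This test draws at most $n^{1-\delta/2}$ samples. By Claim 4.6, it accepts every point of $X'$ with probability at least $1-1/n$, and every aligned point with probability at most $1/n$. This contradicts Lemma 4.1. □

### 4.3 From Evenly Spread Vectors to Uniformity and Entropy

We now prove Theorem 1.2. Write $N=4n$, so that $N^{1-\delta}\le n^{1-\delta/2}$ for large $n$. We apply Theorem 4.2 with $\delta/2$ in place of $\delta$, which gives $q=O(\delta^{-2})$. Once $\varepsilon$ is chosen we may assume $h\le\varepsilon$, because robustness is monotone in $h$ and this only changes $\beta$.

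**Distance from uniform.** Put $\alpha=1/(512q^2)$, $\lambda=\alpha^2/100$ and $\varepsilon=\lambda/64=\Omega(\delta^8)$. Let $\Theta$ be the set of multiples of $\lambda$ in $[0,1]$. Define
$$I_\theta=\int_0^1|u-\theta|\,du,\qquad G_\nu(\theta)=\int|u-\theta|\,d\nu(u)-I_\theta .$$

**Claim 4.7.** *If $\nu(\Gamma)\ge1/4$, then either $G_\nu(\theta)>\lambda$ for some $\theta\in\Theta$, or $\int(u-\frac12)^2d\nu\le\frac1{12}-10\lambda$.*

*Proof.* The function $G=G_\nu$ is $2$-Lipschitz on $\mathbb R$, and it is constant on each of $(-\infty,0]$ and $[1,\infty)$. Some $\gamma\in\Gamma$ has $\nu$-mass at least $1/(8q)$. For $r=1/(16q)$,
$$G(\gamma+r)+G(\gamma-r)-2G(\gamma)=2\int(r-|u-\gamma|)_+\,d(\nu-\mathsf{Unif})\ge\frac r{4q}-2r^2=4\alpha.$$
Hence $|G|\ge\alpha$ somewhere in $[0,1]$.

Suppose that $G\le\lambda$ on $\Theta$. Then $G\le2\lambda<\alpha$ on $[0,1]$, so $G\le-\alpha$ at some point. Thus $G\le-\alpha/2$ on a subinterval of length $\alpha/4$, and $\int_0^1G\le2\lambda-\alpha^2/8\le-10\lambda$. Finally, $\int_0^1|u-\theta|\,d\theta=(u-\frac12)^2+\frac14$, so $\int_0^1G=\int(u-\frac12)^2d\nu-\frac1{12}$. □

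For $\theta\in\Theta$, choose $u_\theta\in[0,1]$ with $I_\theta+\lambda/4+2u_\theta=1.6$. Let $D_z^\theta=P_v$, where $v\in[-1,1]^{2n}$ consists of the $n$ entries $(z_i-\theta)/2$ followed by $n$ entries equal to $u_\theta$. This distribution has $N$ elements. It is a mixture of $P_z$ with a known distribution, so each of its samples needs at most one sample from $P_z$. By (1), $d_H(D_z^\theta,D_w^\theta)\le\|z-w\|$, and
$$\Delta_{SD}(D_z^\theta,U)=\frac1{10}+\frac1{16}\Big(\frac1n\sum_i|z_i-\theta|-I_\theta-\frac\lambda4\Big).$$
By (2), this distance is at most $1/10$ for $\mathsf{Unif}$-typical $z$. It is at least $1/10+2\varepsilon$ for $\nu$-typical $z$ when $G_\nu(\theta)>\lambda$. Let $\Pi_\theta$ run the given proof system on $D_z^\theta$. These protocols satisfy the completeness assumption of Theorem 4.2, and they satisfy its soundness assumption in the first case of Claim 4.7.

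For the second case, add one protocol that ignores the prover. Put $m(z)=\frac1n\sum_i(z_i-\frac12)^2$. The vector $v\in[-1,1]^n$ with entries $(z_i-\frac12)/2$ has $\|P_v\|_2^2=(1+m(z)/16)/(2n)$. By Theorem 3.4, $O(\sqrt n/\lambda^2)$ samples estimate $m(z)$ within $\lambda$ with probability $0.99$. Accept if the estimate is at least $\frac1{12}-2\lambda$.

Completeness follows from (2). In the second case of Claim 4.7, if $z$ is $\nu$-typical and $\|w-z\|\le h$, then $m(w)\le m(z)+h\le\frac1{12}-8\lambda$. So the test rejects $w$ with probability $0.99$. Theorem 4.2 with $K=|\Theta|+1$ proves the first part of Theorem 1.2.

**Entropy.** For $v\in[-1,1]^{2n}$, we have $H(P_v)=\log N-\frac1{2n}\sum_if(v_i)$, where
$$f(u)=\frac1{\ln2}\sum_{j\ge1}\frac{(u/2)^{2j}}{2j(2j-1)}.$$
On $[0,1]$ the function $f$ is increasing, convex and $1$-Lipschitz, with $f(0)=0$ and $0.18<f(1)<0.19$.

The constants and the functions $u\mapsto f(\theta u)$, for $\theta\in(0,1]$, span a dense subspace of $C[0,1]$. Indeed, suppose that a finite signed measure annihilates all of them. Expanding in $\theta$ shows that all its even moments vanish. Polynomials in $u^2$ are dense in $C[0,1]$, so the measure is zero.

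Let $\psi(u)=(1-8q\min_{\gamma\in\Gamma}|u-\gamma|)_+$. Then $\int\psi\,d\mathsf{Unif}=1/8$, whereas $\int\psi\,d\nu\ge1/4$ whenever $\nu(\Gamma)\ge1/4$. Approximate $\psi$ uniformly within $1/32$ by a finite sum $\kappa_0+\sum_{\theta\in\Theta'}\kappa_\theta f(\theta u)$. Every such $\nu$ then has some $\theta\in\Theta'$ with
$$\Big|\int f(\theta u)\,d(\nu-\mathsf{Unif})\Big|\ge\lambda':=\frac1{16\sum_{\theta'\in\Theta'}|\kappa_{\theta'}|}.\tag{4}$$

Put $\varepsilon=\lambda'/8$. Since $\int_0^1f(\theta u)\,du\le f(1)/2<0.1<f(1)$, there is $u_\theta\in[0,1]$ with $\int_0^1f(\theta u)\,du+f(u_\theta)=0.1$. For $\theta\in\Theta'$, run the given proof system on $P_v$, where $v$ consists of $\theta z$ followed by $n$ entries equal to $u_\theta$. Sampling and Hellinger distances are handled as before.

By (2), the entropy is $H_0\pm o(1)$ for $\mathsf{Unif}$-typical $z$. When (4) holds, it differs from $H_0$ by at least $3\varepsilon$ for $\nu$-typical $z$. Theorem 4.2 with $K=|\Theta'|$ completes the proof of Theorem 1.2. □

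## 5 A Robust Public Coin Protocol for Label-Invariant Properties

We prove Theorem 1.3. Set
$$\sigma=\frac{\rho}{100},\qquad \tau=\frac{\sigma}{4\sqrt{C_0}},\qquad h=\frac\sigma4\sqrt{\frac{\sigma B}N}.$$
Write $\bar D=(1-\sigma)D+\sigma U$. A *tag* is a number at most $2$ of the form $(\sigma/N)(1+\tau/4)^j$, where $j\ge0$ is an integer.

Partition $[N]$ into $m=\lfloor N/B\rfloor$ blocks, each of size between $B$ and $2B$. Make the blocks the leaves of a tree in which each node has at most $B$ children and every leaf has depth $d=\max\{1,\lceil\log_Bm\rceil\}$. Let $I_v$ be the set of elements below node $v$.

A *histogram* for $v$ is a multiset of $|I_v|$ tags, described by the multiplicity of each tag. Its *weight* $w_v$ is the sum of its tags. An *arrangement* assigns the tags of this multiset to the elements of $I_v$, one each.

> **Protocol 5.1: Robust Histogram Verification**
>
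> 1. P: compute tags $\pi(i)\in(1\pm\tau)\bar D(i)$ for all $i$, and send their histogram as the histogram of the root. Let $W$ be its weight.
> 2. V: reject unless $|W-1|\le\sigma$ and an arrangement of the root histogram, divided by $W$, is $(\varepsilon_c+\rho/2)$-close to $\mathcal P$. By label-invariance, the choice of arrangement does not matter.
> 3. Run $\lceil1/\sigma\rceil$ walks from the root, in parallel and with independent coins. At an internal node $v$:
>    - P: send histograms for the children of $v$.
>    - V: reject unless they partition the histogram of $v$. Send coins that select each child $u$ with probability at least $(1-\frac1{2d})w_u/w_v$.
> 4. P: for each leaf $v$ reached, send the tags $\pi(i)$ for $i\in I_v$. V rejects unless they are an arrangement of the histogram of $v$.
> 5. V: draw $O\big((N/\sqrt B)\,\sigma^{-3}\log(1/\sigma)\big)$ samples, replacing each by a uniform element with probability $\sigma$. Accept if every leaf $v$ reached passes both tests:
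>    - The empirical mass of $I_v$ lies in $(1\pm2\sigma)w_v$.
>    - The samples in $I_v$ pass the test of Theorem 3.3 against $\pi/w_v$, with error parameter $\sigma/100$.

Each selection needs $O(\log(N/\sigma))$ coins, because $w_u/w_v\ge\sigma/(2N)$. There are $O(\tau^{-1}\log(N/\sigma))$ possible tags, so the communication is $\widetilde O(B)\cdot\mathsf{poly}(1/\rho)$. There are $2d+1$ messages, and $d=1$ when $B\ge\sqrt N$.

Whatever distribution $D'$ supplies the samples, every block has $\bar D'$-mass at least $\sigma B/N$. By Chernoff and union bounds, the following event $\mathcal E$ therefore has probability at least $0.9$. For every leaf $v$ reached, the empirical mass of $I_v$ lies in $(1\pm\sigma/2)\bar D'(I_v)$, and the tester receives enough samples and does not err.

### 5.1 Protocol 5.1 is Complete

**Claim 5.2.** *If $D$ is $\varepsilon_c$-close to $\mathcal P$ and the source is unchanged, the honest prover is accepted with probability at least $2/3$.*

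*Proof.* All probabilities of $\bar D$ are at least $\sigma/N$. With probability $0.99$, $O(N\log N/(\sigma\tau^2))$ samples estimate all of them within a factor $1\pm\tau/4$. Rounding the estimates up to tags gives the required $\pi$.

Then $|W-1|\le\tau$ and $\Delta_{SD}(\pi/W,D)\le\tau+\sigma$, so Step 2 passes. The consistency checks pass by construction. On each block, the ratio between the normalized restrictions of $\bar D$ and $\pi$ lies in $1\pm3\tau$. Their $\chi^2$ divergence is thus at most $9\tau^2\le\sigma^2/C_0$. Also $w_v\in(1\pm\tau)\bar D(I_v)$. Both tests in Step 5 therefore pass on $\mathcal E$. □

### 5.2 Protocol 5.1 is Sound

Fix $D$ that is $\varepsilon_f$-far from $\mathcal P$, and a root histogram that passes Step 2. For a node $v$ with a claimed histogram, define
$$e(v)=\frac1{w_v}\min_\pi\sum_{i\in I_v}\big(\pi(i)-\bar D(i)\big)_+\in[0,1],$$
where $\pi$ ranges over arrangements. Once a consistency check fails in a walk, set $e=1$ for the rest of that walk. Note that $e$ refers to the original distribution.

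**Claim 5.3.** *For every prover, with probability at least $0.99$, some walk ends with $e>6\sigma$.*

*Proof.* Every arrangement $\pi$ of the root histogram has $\Delta_{SD}(\pi/W,D)\ge\rho/2=50\sigma$. Hence $\sum_i(\pi(i)-\bar D(i))_+\ge48\sigma$, and $e(\mathrm{root})\ge40\sigma$.

Arrangements for the children of $v$ combine into an arrangement for $v$, so $\sum_uw_ue(u)\ge w_ve(v)$. Each step therefore preserves at least a $1-\frac1{2d}$ fraction of the expectation of $e$. A single walk ends with $\mathbb E[e]\ge20\sigma$, so it ends with $e\le6\sigma$ with probability at most $1-14\sigma$.

For public-coin games played in parallel with independent coins, the best probability of winning all of them is the product of their values. This follows by backward induction, since maxima and expectations both factor over the games. All walks thus end with $e\le6\sigma$ with probability at most $(1-14\sigma)^{1/\sigma}<0.01$. □

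**Claim 5.4.** *If some walk ends with $e>6\sigma$, then the verifier accepts with probability at most $0.1$ for every $D'$ with $d_H(D,D')\le h$.*

*Proof.* Assume that all consistency checks pass, that $\mathcal E$ holds, and that the leaf $v$ of this walk passes both tests. Then $|\bar D'(I_v)-w_v|\le3\sigma w_v$, and the normalized restrictions of $\bar D'$ and $\pi$ to $I_v$ are $\sigma$-close. Hence
$$\sum_{i\in I_v}|\bar D'(i)-\pi(i)|\le5\sigma w_v.$$
Since $w_v\ge\sigma B/N$, we have $h\le\frac\sigma4\sqrt{w_v}$. By Cauchy–Schwarz and the triangle inequality,
$$\sum_{i\in I_v}|\bar D(i)-\bar D'(i)|\le h\Big(2\sqrt{\bar D'(I_v)}+h\Big)\le\sigma w_v.$$
Together these bounds give $e(v)\le6\sigma$, a contradiction. So the verifier rejects on $\mathcal E$. □

The two claims bound the robust soundness error by $0.11$. This proves Theorem 1.3.

## A Rounding Lemma Analysis

We prove Lemma 4.1. Put $k=\lceil24/\delta\rceil$ and $\omega=n^{-4}$, so that $q=10^4k^2$. Let $\Omega=[n]\times\{\pm1\}$. Represent the test by its acceptance function $T:\Omega^s\to[0,1]$, where $s\le n^{1-\delta}$. We may take $T$ to be symmetric. The function $A$ is a polynomial of degree at most $s$.

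We use two classical facts.

- *Markov's polynomial inequality* [BE95]: a univariate polynomial $p$ of degree at most $d$ satisfies $\max|p'|\le(2d^2/\ell)\max|p|$ on any interval of length $\ell$.
- *Bézout's bound* [BCR98]: a system of $m$ real polynomial equations of degree at most $k$ in $m$ unknowns has at most $k^m$ solutions at which its Jacobian is nonsingular.

### A.1 Local Approximation by Few Polynomials

**Proposition A.1.** *There is a family $\mathcal F$ of at most $8^n$ polynomials of degree less than $k$ with the following property. For every $x\in[0,1]^n$, some $p\in\mathcal F$ satisfies $|p(y)-A(y)|\le n^{-11}$ whenever $\|y-x\|_\infty\le\omega$.*

*Proof.* For $Z\in\Omega^n$, let $\bar T(Z)$ be the average of $T$ over all choices of $s$ of the $n$ positions. Let $E_j^y$ be the operator that averages position $j$ according to $P_y$. Define
$$p_Z(y)=\sum_{J\subseteq[n],\,|J|<k}\Big(\prod_{j\in J}(E_j^y-\mathrm{Id})\,\bar T\Big)(Z).$$
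Each $E_j^y$ is affine in $y$, so $p_Z$ has degree less than $k$. It depends only on the multiset of entries of $Z$. The family $\mathcal F=\{p_Z\}$ therefore has size at most $\binom{3n-1}n\le8^n$.

*The error at one point.* Fix $y\in(-2,2)^n$. Hoeffding's decomposition under $P_y$ writes
$$T(Z_1,\dots,Z_s)=\sum_{S\subseteq[s]}g_{|S|}(Z_S).$$
Here $g_0=A(y)$, each $g_d$ with $d\ge1$ is symmetric and has mean zero in every argument, and $\sum_d\binom sd\mathbb E[g_d^2]=\mathbb E[T^2]\le1$. Consequently,
$$\bar T(Z)=\sum_{d\le s}\frac{\binom sd}{\binom nd}\sum_{S\subseteq[n],\,|S|=d}g_d(Z_S),$$
and the terms are orthogonal under $P_y^n$.

The operator $E^y_j-\mathrm{Id}$ multiplies $g_d(Z_S)$ by $-1$ if $j\in S$, and by $0$ otherwise. In $p_Z(y)$ this term is therefore multiplied by $\sum_{i<k}(-1)^i\binom di$. The multiplier is $1$ for $d=0$, is $0$ for $1\le d<k$, and always has absolute value at most $2^d$. Using $\binom sd/\binom nd\le(s/n)^d$ and $4s\le n$, we obtain
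$$\mathbb E_{Z\sim P_y^n}\big[(p_Z(y)-A(y))^2\big]\le\sum_{d\ge k}\Big(\frac{4s}n\Big)^d\binom sd\mathbb E[g_d^2]\le\Big(\frac{4s}n\Big)^k.\tag{5}$$

*The error on a box.* Fix $x\in[0,1]^n$, draw $Z\sim P_x^n$, and put $r_Z=p_Z-A$. If $\|y-x\|_\infty\le1/n$, then $P_x^n\le(1+\frac1{n-1})^nP_y^n\le4P_y^n$ pointwise. By (5), throughout this box the $L^2$ norm of $r_Z(y)$ is at most $\zeta=2(4s/n)^{k/2}$.

For any function $\phi(Z)$ of unit $L^2$ norm, $y\mapsto\mathbb E[\phi(Z)r_Z(y)]$ is a polynomial of degree at most $n$ that is bounded by $\zeta$ on the box. By Markov's polynomial inequality, each partial differentiation increases this bound by a factor of at most $n^3$. So for every multi-index $\mathbf a$, the $L^2$ norm of $\partial^{\mathbf a}r_Z(x)$ is at most $\zeta n^{3|\mathbf a|}$. Taylor's formula gives
$$\mathbb E\Big[\max_{\|y-x\|_\infty\le\omega}|r_Z(y)|\Big]\le\zeta\sum_{\mathbf a}\frac{(n^3\omega)^{|\mathbf a|}}{\mathbf a!}=\zeta e^{n^4\omega}\le6\cdot2^kn^{-12}\le n^{-11}.$$
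Some $Z$ achieves this bound. □

### A.2 Counting Isolated Maxima

Let $\mathrm{gr}(x)$ be the number of coordinates of $x$ that lie in $\Gamma$. For $g\in\mathbb R^n$, define
$$\Phi_g(x)=A(x)+\sum_ig_ix_i+\frac{\mathrm{gr}(x)}{10n}.$$
This function is upper semicontinuous, so it attains its maximum on every cell. Put $\kappa=\omega^2/(80n^2)=n^{-10}/80$. Say that $g$ *isolates* a cell $\mathcal C$ if every maximizer $x$ of $\Phi_g$ on $\mathcal C$ satisfies
$$\Phi_g(y)\le\Phi_g(x)-\kappa\quad\text{for all }y\in\mathcal C\text{ with }\|y-x\|_\infty\ge\omega.$$

**Proposition A.2.** *A uniformly random $g\in[0,\frac1{10n}]^n$ isolates any given cell with probability at least $1/2$.*

*Proof.* Let $\varphi(g)=\max_{\mathcal C}\Phi_g$ and $\gamma=\omega/(40n^2)$. In each variable, $\varphi$ is convex with slopes in $[0,1]$. Hence
$$\Delta_i=\varphi(g+\gamma e_i)+\varphi(g-\gamma e_i)-2\varphi(g)\ge0.$$
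Fix the other variables and put $u(g_i)=\varphi(g)-\varphi(g-\gamma e_i)\in[0,\gamma]$. Then $\Delta_i=u(g_i+\gamma)-u(g_i)$, whose integral over $g_i\in[0,\frac1{10n}]$ telescopes to at most $\gamma^2$. Thus $\mathbb E[\Delta_i]\le10n\gamma^2$. With probability at least $1/2$, we have $\sum_i\Delta_i\le20n^2\gamma^2$.

Suppose this holds. Let $x$ be a maximizer, and let $y\in\mathcal C$ satisfy $|y_i-x_i|\ge\omega$. Bound $\varphi(g+\gamma e_i)$ from below using whichever of $x,y$ has the larger $i$-th coordinate, and bound $\varphi(g-\gamma e_i)$ using the other. This gives $\Delta_i\ge\Phi_g(y)-\Phi_g(x)+\gamma\omega$. Therefore
$$\Phi_g(x)-\Phi_g(y)\ge\gamma\omega-20n^2\gamma^2=\kappa.\qquad\square$$

*Proof of Lemma 4.1.* Suppose that $A(y)<0.7$ for every aligned $y$. By Proposition A.2, some $g\in[0,\frac1{10n}]^n$ isolates at least $\frac12(q/4)^n$ of the cells that meet $\{A\ge0.9\}$. Fix this $g$. We bound the number of these cells from above.

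For each such cell $\mathcal C$, choose a maximizer $x$ of $\Phi_g$. Since $\Phi_g(x)\ge0.9$, we have $A(x)\ge0.7$, so $x$ is not aligned. Thus the set $F=\{i:x_i\notin\Gamma\}$ has more than $n/2$ elements.

For $i\in F$, the distance from $x_i$ to $\Gamma$ exceeds $\omega$. Otherwise, moving $x_i$ to the nearest grid point would stay in $\mathcal C$ and gain $1/(10n)$ in the last term of $\Phi_g$. By (1), it would lose at most $s\omega/(4n)+\omega/(10n)<1/(10n)$ in the other terms, contradicting maximality.

Consider the box
$$\mathcal B_{\mathcal C}=\{y:\ y_i=x_i\text{ for }i\notin F,\ \ |y_i-x_i|\le\omega\text{ for }i\in F\}.$$
It lies in the relative interior of a face of $\mathcal C$, and $\mathrm{gr}$ is constant on it. Choose $p\in\mathcal F$ for $x$ by Proposition A.1. Since $2n^{-11}<\kappa$, the polynomial $\tilde p(y)=p(y)+\sum_ig_iy_i$ is strictly larger at the center of $\mathcal B_{\mathcal C}$ than anywhere on its relative boundary.

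Record the following data for $\mathcal C$:

- the set $F$;
- for each $i\notin F$, the $i$-th interval of $\mathcal C$, and which of its endpoints equals $x_i$;
- the polynomial $p$.

There are at most $2^n(2q)^{n/2}8^n$ possible records.

Distinct cells with the same record have disjoint boxes in one affine subspace of dimension $|F|$, and they share $\tilde p$. Restrict $\tilde p$ to that subspace. By Sard's theorem, $\nabla\tilde p$ has regular values $v$ arbitrarily close to zero. For a small enough such $v$, the function $\tilde p(y)-\sum_{i\in F}v_iy_i$ still attains its maximum over each of these boxes in the relative interior. Each box thus contains a solution of $\nabla\tilde p=v$ with nonsingular Jacobian. By Bézout's bound, at most $k^n$ cells share a record.

The number of cells is therefore at most
$$2^n(2q)^{n/2}8^nk^n\le(23k\sqrt q)^n=(0.23q)^n.$$
For large $n$ this is less than $\frac12(q/4)^n$, a contradiction. □
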